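# Almost periodic forcing of tame variational inequalities: the critical dimension, analytic operators and cyclic systems of reflections

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $A$ be maximal monotone and let $f$ be almost periodic. Haraux asked whether every solution of $u'+Au\ni f$ with relatively compact range is asymptotically almost periodic. We settle this question for tame operators on $\mathbb R^N$, a class containing all semialgebraic operators: the answer is yes if and only if $N\le3$. In $\mathbb R^4$, an explicit polyhedral operator and a Lipschitz limit periodic forcing produce a bounded solution whose ergodic means diverge. The same happens for an affine variational inequality in $\mathbb R^9$ with three sign constraints. For everywhere defined continuous monotone operators that are analytic along lines, the answer is yes in every Hilbert space. We also treat the forced cyclic system of variational inequalities defined by half-spaces of $\mathbb R^N$ at the extreme step size. There the answer is yes exactly when each irreducible factor of the associated reflection group is finite or has rank at most two.

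## 1 Introduction

In what follows, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex, with metric projection $P_C$ and normal cone $N_C$.

Given $A_1,\dots,A_M:C\to H$ and positive numbers $\lambda_l$, Kumam and Katchang [1] introduced the *general system of finite variational inequalities*. It asks for $x_1,\dots,x_M\in C$ such that, with $x_{M+1}=x_1$,

$$\langle\lambda_lA_lx_l+x_{l+1}-x_l,\ x-x_{l+1}\rangle\ge0,\qquad \forall x\in C,\quad l=1,\dots,M.\tag{1}$$

Put $l(j)=1+(j\bmod M)$. The solutions of (1) are the $M$-periodic orbits, for $f=0$, of

$$x_{j+1}=P_C\big(x_j-\lambda_{l(j)}A_{l(j)}x_j+f_j\big).\tag{2}$$

If $f$ is periodic, the periodic orbits of (2) solve a longer system of the form (1). A uniform limit of such finite systems has a *limit periodic* forcing, meaning a uniform limit of periodic ones. There is then no single period map to iterate, and one may ask whether the orbits still settle into a regular regime.

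The continuous counterpart of (2) is

$$u'(t)+Au(t)\ni f(t),\qquad t\ge0,\tag{3}$$

where $A$ is maximal monotone. For $f=0$ it generates a nonexpansive semigroup. For $A=F+N_C$ it is the evolution variational inequality

$$u(t)\in C,\qquad\langle u'(t)+F(u(t))-f(t),\ x-u(t)\rangle\ge0,\quad\forall x\in C.\tag{4}$$

Recall that a bounded continuous function on $\mathbb R$ or $\mathbb Z$ is *almost periodic* if its translates are relatively compact in the supremum norm. Continuous limit periodic functions have this property. A function on $[0,\infty)$ or $\mathbb N$ is *asymptotically almost periodic* if it differs from an almost periodic function by a continuous function tending to zero. In that case its *ergodic means* $t^{-1}\int_0^tu(s)\,ds$, or their discrete analogues, converge.

In 1977, Haraux posed the following problem (see [2, Problem 1.1]).

> If $f$ is almost periodic, is every solution of (3) with relatively compact range asymptotically almost periodic?

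The answer is yes for $f=0$ by Dafermos and Slemrod [3], and for periodic $f$ by Haraux [4]. It is also yes for linear operators, for subdifferentials and for certain sums $L+\partial\Phi$ of the two (see [2]). By Zhikov [5] and Ishii [6], a solution with relatively compact range implies the existence of at least one almost periodic solution. In 1987, Haraux [7] gave a positive answer in dimension at most two. A positive answer in all finite dimensions was stated in [8], but [2] identifies an error in its proof and lists the problem as open even in $\mathbb R^3$.

In this article we solve the problem for tame operators, which include those arising from variational inequalities with semialgebraic data.

* For tame operators on $\mathbb R^N$, the answer is yes if and only if $N\le3$ (Theorem 3.1).
* The answer is no for (4) with $C=\mathbb R^6\times\mathbb R^3_+$ and a skew matrix $F$ with entries $0,\pm1$ (Theorem 3.2). Thus it is no within the class $L+\partial\Phi$.
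* The answer is yes in every Hilbert space if $A$ is everywhere defined, continuous and analytic along lines (Theorem 3.3).
* For (2) in $\mathbb R^N$, the answer is yes under the step size condition of [1]. At the endpoint of that condition, we determine exactly which systems of half-spaces retain the property (Corollaries 4.2 and 4.3).

The forcings in our counterexamples are limit periodic. We do not treat operators on $\mathbb R^3$ that are not tame, and we do not claim that nine is the least dimension for the affine example.

## 2 Preliminaries

Solutions of (3) are weak solutions in the sense of Brézis, that is, locally uniform limits of strong solutions whose forcings converge to $f$ in $L^1_{\rm loc}$.

**Lemma 2.1** ([9, Chapter III]). *Let $A$ be maximal monotone and $f$ continuous. Each point of the convex set $\overline{D(A)}$ is the initial value of a unique solution of (3). Solutions $u,\tilde u$ with forcings $f,\tilde f$ satisfy*

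$$\|u(t)-\tilde u(t)\|\le\|u(0)-\tilde u(0)\|+\int_0^t\|f-\tilde f\|.$$

*If $\dim H<\infty$, solutions are locally absolutely continuous for $t>0$ and satisfy (3) almost everywhere.*

If $A:H\to H$ is continuous, passing to the limit in the integrated equation shows that solutions are $C^1$.

We use Fréchet's criterion: a bounded continuous function on $[0,\infty)$ or $\mathbb N$ is asymptotically almost periodic if and only if its forward translates are relatively compact in the supremum norm (see [10]).

An operator $A$ on $\mathbb R^N$ is *tame* if, for every ball $B$, the set $\operatorname{gra}A\cap(B\times\mathbb R^N)$ is definable in an o-minimal expansion of the real field. Semialgebraic operators are tame. So are *polyhedral* operators, whose graphs are finite unions of polyhedra. The next statement follows from definable choice and $C^1$ cell decomposition.

**Lemma 2.2** ([11]). *Let $\pi:\Sigma\to\mathbb S^2$ be a definable map. Either $\pi$ has a $C^1$ right inverse on a nonempty open subset of $\mathbb S^2$, or the closure of $\pi(\Sigma)$ is a finite graph: a finite union of points and embedded compact $C^1$ arcs meeting only at endpoints.*

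For a unit vector $v$, write $S_vx=x-2\langle v,x\rangle v$.

**Lemma 2.3** (Eaton and Perlman [12]). *An infinite irreducible subgroup of $O(N)$ generated by reflections $S_v$ is dense in $O(N)$.*

Let $f$ be almost periodic. Let $h_0$ denote $f$ in the case of (3), and $j\mapsto(l(j),f_j)$ in the case of (2). The uniform closure $\Omega$ of the translates of $h_0$ is compact. Translation $h\mapsto h\cdot t$ acts on it isometrically, and all forward and backward orbits are dense. A continuous function on $\Omega$ is almost periodic along each orbit. We write $U(t,h)$ for the solution operator with data $h$.

The next lemma is essentially known; compare [4–7]. We prove the form that we need.

**Lemma 2.4.** *Let $u$ be a solution with relatively compact range of (3), or of (2) with nonexpansive steps. There are compact convex sets $D_h$ and a continuous map $h\mapsto c(h)\in D_h$ on $\Omega$ such that:*

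1. *$U(t,h)$ is an affine isometry of $D_h$ onto $D_{h\cdot t}$ and sends $c(h)$ to $c(h\cdot t)$;*
2. *$\|u(t)-U(t,h_0)\bar x\|\to0$ for some $\bar x\in D_{h_0}$;*
3. *if $\dim H<\infty$, then $E_h=\operatorname{span}(D_h-c(h))$ depends continuously on $h$, and $D_h-c(h)$ contains the ball of a fixed radius $r>0$ in $E_h$.*

**Proof.** Let $K$ be the compact set of cluster points of $(h_0\cdot t,u(t))$ as $t\to\infty$. Its fibres $K_h$ are nonempty, and $U(t,h)K_h=K_{h\cdot t}$.

Call a map *noncontracting* if it decreases no distance. Given $h,h'$, choose $t_n\ge0$ with $h'\cdot(-t_n)\to h$. Right inverses of the solution operators are noncontracting maps $K_{h'}\to K_{h'\cdot(-t_n)}$. A pointwise cluster point of these maps is a noncontracting map $K_{h'}\to K_h$.

A noncontracting self-map of a compact metric space is a surjective isometry [13]. Since noncontracting maps exist in both directions, every noncontracting map between two fibres is a surjective isometry. In particular, $U(t,h)$ is isometric on $K_h$.

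Put $D_h=\overline{\operatorname{conv}}\,K_h$. For convex weights $\alpha_i$ we have

$$\sum_i\alpha_i\|y-y_i\|^2=\Big\|y-\sum_i\alpha_iy_i\Big\|^2+\frac12\sum_{i,j}\alpha_i\alpha_j\|y_i-y_j\|^2.$$

This identity shows that a nonexpansive map which is isometric on $K_h$ is an affine isometry on $D_h$. Let $c(h)$ be the centroid of $D_h$ in its affine hull if $\dim H<\infty$, and its Chebyshev centre otherwise. Both are preserved by affine isometries, which gives assertion 1.

If $h_n\to h$, choose surjective isometries $K_h\to K_{h_n}$. By the Arzelà–Ascoli theorem, every subsequence has a further subsequence converging uniformly to an isometry of $K_h$ into, and hence onto, itself. Thus $K_h$, $D_h$ and $c(h)$ are continuous in $h$. The sets $D_h$ are congruent, so assertion 3 follows.

Continuity of $K_h$ also gives $\operatorname{dist}(u(t),K_{h_0\cdot t})\to0$. The continuous function $x\mapsto\lim_t\|u(t)-U(t,h_0)x\|$ therefore has infimum zero on the compact set $K_{h_0}$. This proves assertion 2. ∎

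For $H=\mathbb R^N$, put $c(t)=c(h_0\cdot t)$ and $\nu=\dim E_{h_0}$. Transporting an orthonormal basis by assertion 1 gives $N\times\nu$ matrices $V(t)$ whose orthonormal columns span $E_{h_0\cdot t}$. The functions

$$t\mapsto c(t)+V(t)a,\qquad\|a\|\le r,\tag{5}$$

are solutions for all positive and negative times. Since $c$ is almost periodic, *$u$ is asymptotically almost periodic whenever $V$ is.*

A *flat disc of radius $r$* for $A$ is a quadruple $(c,V,g,W)$, where $c,g\in H$ and $V,W:\mathbb R^\nu\to H$ are linear, such that $V^*V=I$, $V^*W$ is skew, and

$$g+Wa\in A(c+Va)\qquad\text{for }\|a\|\le r.$$

**Lemma 2.5.** *Any two flat discs of radius $r$ for a monotone operator satisfy*

$$r^2\|V^*\tilde W+W^*\tilde V\|\le\langle c-\tilde c,\ g-\tilde g\rangle.\tag{6}$$

**Proof.** For $\|a\|,\|b\|\le r$, monotonicity gives

$$\langle c-\tilde c+Va-\tilde Vb,\ g-\tilde g+Wa-\tilde Wb\rangle\ge0.$$

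Average this over $(a,b)$ and $(-a,-b)$. By skewness, we obtain $\langle a,(V^*\tilde W+W^*\tilde V)b\rangle\le\langle c-\tilde c,g-\tilde g\rangle$. ∎

All our counterexamples come from the next lemma. Its proof borrows the filling of blanks from Toeplitz sequences [14], and the accumulation of small rotations from Furstenberg's skew products [15]. Its shrinking generators are in the spirit of the Solovay–Kitaev construction [16].

**Lemma 2.6.** *Let $v_1,\dots,v_M\in\mathbb R^N$ be unit vectors, and let $G$ be generated by their reflections. Suppose that, for some $m$, the orbit $Gv_m$ is dense in the unit sphere of a subspace of dimension at least three. Given $\eta>0$, there are a limit periodic $b:\mathbb Z\to[-1,1]$, unit vectors $\xi_j$ $(j\ge0)$ and multiples $p_k\to\infty$ of $M$ such that:*

1. *$\xi_{j+1}=S_{v_{l(j)}}\xi_j$ if $b_j>0$, and $\xi_{j+1}=\xi_j$ otherwise;*
2. *$|\langle v_{l(j)},\xi_j\rangle|\le|b_j|$ for $j\ge0$;*
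3. *$b$ is periodic on $\{j:l(j)\ne m\}$;*
4. *$b_j>0$ for at most $\eta p_k$ indices $0\le j<p_k$;*
5. *the means $\mu_k=p_k^{-1}\sum_{0\le j<p_k}\xi_j$ have two cluster points at distance at least $1/2$.*

**Proof.** Put $e=v_m$ and $\varepsilon_k=2^{-k}/200$.

**Step 1.** For $k\ge1$ we construct linearly independent unit vectors $u_{k,1}=e,u_{k,2},u_{k,3}$ within $\varepsilon_k$ of $e$.

Choose the first triple in $Ge$. Identify its span $Y$ with the pure quaternions, and let $\rho(\theta)$ be the rotation of $Y$ through $\theta$ about $e$.

Suppose that the $k$th triple $e,u,w$ in $Y$ has been chosen, and put $Q_k=(S_eS_uS_w)^2$. On $Y$, the map $-S_u$ is conjugation by $u$. Moreover,

$$euw=-\Delta-\langle u,w\rangle e+e\times(u\times w),\qquad \Delta=\det(e,u,w).$$

We have $0<|\Delta|\le\varepsilon_k^2$ and $\|u\times w\|\le2\varepsilon_k$. Also $e\times(u\times w)\ne0$, since the nonzero vector $u\times w$ is orthogonal to $u$ and $e$ is not.

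Hence $Q_k$ rotates $Y$ through the angle $4\arcsin|\Delta|\in(0,5\varepsilon_k^2]$, about an axis whose angle with $e$ lies in $(0,3\varepsilon_k]$. The points $e,Q_ke,Q_k^{-1}e$ are distinct and lie on a circle that is not a great circle. They are therefore linearly independent. They lie within $5\varepsilon_k^2\le\varepsilon_{k+1}$ of $e$, and we take them as the next triple.

Every power of $Q_k$ is within $6\varepsilon_k$ of the rotation through the same angle about $e$. Choose an integer power $R_k$ of $Q_k$ with

$$\|R_k-\rho(2/k)\|\le7\varepsilon_k\quad\text{on }Y,\tag{7}$$

and put $R_0=I$.

**Step 2.** We define $b$.

The generators of *level* $0$ are $S_{v_1},\dots,S_{v_M}$. Those of level $k\ge1$ are the three reflections $S_{u_{k,i}}$. A string of zeros and ones acts at a given level as follows. The generators are offered in cyclic order, one at each position, and are applied exactly where the string has a one.

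A *round* is one pass through the generators. It is *idle* if all its symbols are zero. Any product of generators can be performed with one round per factor. We spell powers of $Q_k$ by repeating the six-letter word for $Q_k^{\pm1}$.

Write $u_{k+1,i}=g_{k,i}e$, where $g_{0,i}\in G$ and $(g_{k,1},g_{k,2},g_{k,3})=(I,Q_k,Q_k^{-1})$ for $k\ge1$. The *template* of level $k$ consists, in order, of:

* $n_k$ idle rounds, a string performing $R_k$, another $n_k$ idle rounds, and a string performing $R_k^{-1}$;
* for $i=1,2,3$ in turn, a string performing $g_{k,i}^{-1}$, a round with a blank at the position of $S_e$ and zeros elsewhere, and a string performing $g_{k,i}$.

At level $0$ the blank is at the $m$th position of its round. Choose $n_k\ge1$ so large that the rounds other than the $2n_k$ designated idle ones form a fraction at most $\min\{\eta,\varepsilon_k/2\}$ of the template. With its blanks filled by $\sigma_1,\sigma_2,\sigma_3$, the template has the same effect as the round $\sigma_1\sigma_2\sigma_3$ of level $k+1$.

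Define infinite strings $\sigma^k=(\sigma^k_j)_{j\ge0}$ by repeating the template of level $k$ and filling its blanks, in order, with $\sigma^{k+1}$. To see that this is well defined, let $j'$ be the number of blanks before position $j$. Position $0$ is not blank, so $j'<j$ for $j>0$. Following $j\mapsto j'$ through blanks, we therefore reach a prescribed symbol after finitely many steps. For a position $j$ of level $0$, denote the number of these steps by $d(j)$, and put

$$b_j=(2\sigma_j^0-1)\,2^{-d(j)}.$$

Let $p_k$ be the number of positions of level $0$ that make up one round of level $k$. Replacing $b_j$ by zero when $d(j)\ge k$ gives a $p_k$-periodic sequence within $2^{-k}$ of $b$. Thus $b$ extends to a limit periodic sequence on $\mathbb Z$. Assertions 3 and 4 follow from the form of the template of level $0$.

**Step 3.** We prove assertions 1 and 2.

Fix a unit vector $\xi_0\in Y\cap e^\perp$. Let $\xi_j^k$ be the state obtained from $\xi_0$ by the first $j$ symbols of $\sigma^k$, and put $\xi_j=\xi_j^0$. Then assertion 1 holds.

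For $k\ge1$, the state $\xi_j^k$ is obtained from $\xi_{j'}^{k+1}$ by one power of $Q_k$ and at most six generators of level $k$. The power changes $|\langle e,\cdot\rangle|$ by at most $6\varepsilon_k$. Each generator changes it by at most $2\varepsilon_k$, because $\|S_ue+e\|\le2\|u-e\|$. Tracing the state back to $\xi_0$ gives

$$|\langle e,\xi_j^k\rangle|\le18\sum_{i\ge k}\varepsilon_i=36\varepsilon_k.$$

At the $i$th blank of a template of any level $k\ge0$, we have $\xi_j^k=g_{k,i}^{-1}\xi_{j'}^{k+1}$. Hence $\langle e,\xi_j^k\rangle=\langle u_{k+1,i},\xi_{j'}^{k+1}\rangle$. If $d(j)=k\ge1$, iterating this equality yields

$$|\langle v_{l(j)},\xi_j\rangle|\le37\varepsilon_k\le2^{-k}.$$

If $d(j)=0$, then $|b_j|=1$ and assertion 2 is immediate.

**Step 4.** We prove assertion 5.

Let $Z_ky$ be the mean of the states of level $0$ during an idle round of level $k$ that starts at $y\in Y$. The map $Z_k$ is linear, $\|Z_k\|\le1$ and $Z_0y=y$.

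For any round of level $k+1$ starting at $y$, the corresponding mean is within $\varepsilon_k\|y\|$ of $\frac12Z_k(I+R_k)y$, by the choice of $n_k$. Put $J_0=I$ and $J_k=\frac12(I+\rho(2/k))$ for $k\ge1$. By (7), that mean is within $5\varepsilon_k\|y\|$ of $Z_kJ_ky$. Induction gives

$$\|\mu_{k+1}-J_1\cdots J_k\xi_0\|\le5\sum_{i\ge0}\varepsilon_i=\frac1{20}.$$

On $Y\cap e^\perp$ we have $J_k=\cos(1/k)\rho(1/k)$. The series $\sum1/k$ diverges and its terms tend to zero. So the vectors $J_1\cdots J_k\xi_0$ accumulate on a whole circle of radius $\prod_k\cos(1/k)>1/3$. Since $2/3-1/10>1/2$, assertion 5 follows. ∎

## 3 Main results

In this section we use the invertible symmetric matrix

$$B=\begin{pmatrix}1&-1&-1\\-1&1&-1\\-1&-1&1\end{pmatrix},$$

and we write its rows as $\sqrt3v_1,\sqrt3v_2,\sqrt3v_3$. The unit vectors $v_l$ span $\mathbb R^3$ and have mutual inner products $-1/3$, so their reflection group is irreducible. The rotation angle $\theta$ of $S_{v_1}S_{v_2}$ satisfies $2\cos\theta=-14/9$. This is not an algebraic integer, so the group is infinite. By Lemma 2.3, Lemma 2.6 applies with $M=3$ and $m=1$.

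**Theorem 3.1.** *The following statements hold.*

*(i) Let $N\le3$, let $A$ be a tame maximal monotone operator on $\mathbb R^N$, and let $f$ be almost periodic. Then every bounded solution of (3) is asymptotically almost periodic.*

*(ii) For every $N\ge4$, there are a polyhedral maximal monotone operator on $\mathbb R^N$ and a Lipschitz limit periodic $f$ such that (3) has a bounded solution with divergent ergodic means. In particular, this solution is not asymptotically almost periodic.*

**Proof.** Steps 1–4 prove (i), and Steps 5–7 prove (ii).

For (i), take $c,V,r,\nu$ as in (5). We may assume $\nu\ge1$. Apply Lemma 2.1 to countably many of the solutions (5) and use the closedness of the graph of $A$. We find that $c$ and $V$ are locally absolutely continuous, and that

$$\big(c(t),\,V(t),\,f(t)-c'(t),\,-V'(t)\big)\tag{8}$$

is a flat disc of radius $r$ for almost every $t$.

**Step 1.** We show that $V^*V'$ is almost everywhere equal to a constant skew matrix $\Lambda$.

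For $s>0$, put $K_s(t)=V(t)^*V(t+s)$ and $d_s(t)=c(t+s)-c(t)$. By (6), almost everywhere,

$$r^2\|K_s'(t)\|\le\langle d_s(t),\ f(t+s)-f(t)-d_s'(t)\rangle.$$

Let $t_0<t_1$ be points where $c$ and $V$ are differentiable. Integration gives

$$r^2\|K_s(t_1)-K_s(t_0)\|\le s\,\|f(\cdot+s)-f\|_\infty\int_{t_0}^{t_1+s}\|c'\|+\tfrac12\|d_s(t_0)\|^2.$$

The right side is $o(s)$, because $f$ is uniformly continuous. Since $K_s(t_i)=I+sV(t_i)^*V'(t_i)+o(s)$, the claim follows.

**Step 2.** We reduce to the case $N=3$, $\nu=2$.

If $\nu=N$, then $V(t)=V(0)e^{t\Lambda}$ is almost periodic.

Next, let $n(t)$ be a continuous unit vector such that $nn^*$ is almost periodic. From any sequence $s_i$, extract a subsequence along which $n(s_i)$ converges and the translates of $nn^*$ converge uniformly. For large $i,j$, the continuous function $\langle n(t+s_i),n(t+s_j)\rangle$ has modulus uniformly close to $1$ and is positive at $t=0$. It is therefore uniformly close to $1$. Hence $n$ is almost periodic.

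This settles $\nu=1$. In the remaining case $N=3$, $\nu=2$, it shows that the cross product $n=V_1\times V_2$ of the columns of $V$ is almost periodic.

**Step 3.** We show that $n$ takes its values in a finite graph $\Gamma\subset\mathbb S^2$.

Consider the flat discs $(\hat c,\hat V,\hat g,\hat W)$ of radius $r$ with $\nu=2$, $\|\hat c\|\le\|c\|_\infty$ and $\hat V^*\hat W=-\Lambda$. With $q=\hat V_1\times\hat V_2$, each of them satisfies

$$\hat W=-\hat V\Lambda+qw^*\qquad\text{for some }w\in\mathbb R^2.$$

Let $\Sigma$ be the definable set of those discs for which $w\ne0$, and let $\pi$ send a disc to $q$.

Suppose that $\pi$ has a $C^1$ right inverse on an open set. Along it, (6) gives

$$\hat V(q)^*\hat W(q')+\hat W(q)^*\hat V(q')=O(\|q-q'\|^2),$$

so $\hat V^*d\hat W+\hat W^*d\hat V=0$. Differentiating $\hat V^*\hat W=-\Lambda$ gives $d\hat V^*\hat W+\hat V^*d\hat W=0$. Thus $\hat W^*d\hat V$ is symmetric. As $q^*\hat V=0$, we have

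$$\hat W^*d\hat V=\Lambda\hat V^*d\hat V-w\,(\hat V^*dq)^*.$$

The first term is a product of two skew $2\times2$ matrices, so it is a multiple of $I$. Therefore $\hat V^*dq$ is parallel to $w$ for every tangent vector $dq$. This is impossible, because $\hat V^*$ maps $q^\perp$ onto $\mathbb R^2$.

By Lemma 2.2, $\Gamma=\overline{\pi(\Sigma)}\cup\{n(0)\}$ is a finite graph. For the disc (8) we have $n'=Vw$, so $n'=0$ almost everywhere on the open set $\{t:n(t)\notin\Gamma\}$. On a component of this set, $n$ would equal its value at a finite endpoint, which lies in $\Gamma$. The set is therefore empty.

**Step 4.** We show that $V$ is almost periodic.

The frame $Y(t)=V(t)e^{-t\Lambda}$ satisfies $Y^*Y'=0$. It is thus parallel along the path $n$ in $\mathbb S^2$.

Each $p\in\Gamma$ has a small neighbourhood in $\Gamma$ consisting of arcs that meet only at $p$. In such a star, parallel transport along an absolutely continuous path $\gamma$ depends only on the endpoints. Indeed, the transport angle relative to a smooth local frame is the integral of a smooth one-form. The integrand vanishes almost everywhere on $\{\gamma=p\}$. Each excursion from $p$ back to $p$ stays in one arc and contributes zero. The initial and final pieces contribute amounts determined by the endpoints.

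Sufficiently close points $q,q'\in\Gamma$ are joined by a unique shortest path in $\Gamma$. Its length tends to zero uniformly with $\|q-q'\|$. Let $\Pi(q',q)$ be parallel transport along this path. It moves a unit vector by at most the length of the path.

Fix a small $\varepsilon>0$. Suppose that $n(\cdot+s)$ and $n(\cdot+s')$ are so close that all the connecting paths have length at most $\varepsilon$. Locally in time, both translates and the connecting paths lie in one star. Hence

$$t\mapsto\Pi\big(n(t+s'),n(t+s)\big)Y(t+s)$$

is parallel along $n(\cdot+s')$, and its distance from $Y(t+s')$ is constant. Consequently,

$$\sup_t\|Y(t+s)-Y(t+s')\|\le\|Y(s)-Y(s')\|+2\varepsilon.$$

Since $n$ is almost periodic and $Y$ is bounded, the translates of $Y$ are relatively compact. Thus $V=Ye^{t\Lambda}$ is almost periodic, and (i) follows.

**Step 5.** We define the operator for (ii).

It suffices to treat $N=4$ and then take a product with the zero operator. Let $\phi:\mathbb R\to\mathbb R^3$ be continuous and piecewise affine, with $\phi(0)=0$. Put $\psi(z)=|z|+|z-1|+|z-2|$. The slopes are as follows.

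| interval | $(-\infty,0)$ | $(0,1)$ | $(1,2)$ | $(2,\infty)$ |
|---|---|---|---|---|
| $\phi'$ | $v_1$ | $0$ | $v_2$ | $v_3$ |
| $\psi'$ | $-3$ | $-1$ | $1$ | $3$ |

For $x\in X=[-\frac12,\frac12]^3$, the function $\mathcal L(x,z)=\langle x,\phi(z)\rangle+\psi(z)$ is affine in $x$ and convex in $z$. By Rockafellar's theorem for continuous saddle functions [17], the operator

$$A(x,z)=\big(-\phi(z)+N_X(x)\big)\times\partial_z\mathcal L(x,z),\qquad(x,z)\in X\times\mathbb R,$$

is maximal monotone. It is polyhedral.

Given a reference path $\zeta(t)$, use the forcing

$$f=(f_1,f_2),\qquad f_1=-\phi(\zeta),\qquad f_2=\zeta'+\psi'(\zeta).\tag{9}$$

Suppose that, from time $t_0$ on, $\zeta$ runs in an interval where $\phi'=v$. Let $\|\xi\|\le1/2$ and $s=\langle v,\xi\rangle$. Differentiation shows that

$$x=\xi-s\big(1-\cos(t-t_0)\big)v,\qquad z=\zeta-s\sin(t-t_0)\tag{10}$$

solves (3) as long as $z$ remains in the closure of that interval. Note that $\|x\|\le\|\xi\|$. If $v\ne0$, a stay of length $\pi$ replaces $\xi$ by $S_v\xi$, and a stay of length $2\pi$ restores $\xi$. In both cases $z=\zeta$ at the end. If $v=0$, then $x=\xi$ and $z=\zeta$ throughout.

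**Step 6.** We construct forcings that perform the three reflections.

All reference paths below are continuous and piecewise $C^2$. They begin and end at rest at height $1/2$, where $f=(0,-1)$.

To perform $S_{v_2}$, let $\zeta$ enter $(1,2)$, stay there for time $\pi$, and return. To perform $S_{v_3}$, let it cross $(1,2)$ in time $2\pi$, stay in $(2,\infty)$ for time $\pi$, and cross back in time $2\pi$. Let $\zeta$ meet the breakpoints only at these crossings, always arriving with speed $3$ and leaving with speed $1$.

The jumps of $\zeta'$ then cancel those of $\psi'(\zeta)$, so (9) is Lipschitz. Since the crossing speeds are nonzero, there is $r_0\in(0,1/2]$ such that (10) remains valid whenever $\|\xi\|\le r_0$.

For $S_{v_1}$ we need a forcing that depends continuously on a parameter $\beta\in[-1,1]$. Assume $|\langle v_1,\xi\rangle|\le|\beta|$. Keep $f_1=-\phi(\zeta)$ throughout, and proceed as follows.

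* On $[0,1]$, use (9) with $\zeta=\frac12(1-t^{4+2\beta})$. At the end, $z=0$ and $f_2=-3-\beta$.
* On $[1,1+\pi]$, if $\beta>0$, take $\zeta=-\beta\sin(t-1)$ and $f_2=-3-\beta\cos(t-1)$. Then $z\le0$ in (10), and $\xi$ is reflected.
* On the same interval, if $\beta\le0$, take $\zeta=0$ and $f_2=-3+|\beta|$. The solution rests, because $\partial_z\mathcal L(x,0)=[-3+\langle v_1,x\rangle,-1]$.
* On $[1+\pi,2+\pi]$, keep $\zeta=0$ and increase $f_2$ linearly from $-3+|\beta|$ to $-1$. The solution again rests.
* Finally, use (9) with a fixed path rising from $0$ to $1/2$, with zero velocity at both ends.

This forcing is continuous in $(\beta,t)$ and uniformly Lipschitz in $t$. It sends $(\xi,1/2)$ to $(S_{v_1}\xi,1/2)$ if $\beta>0$. If $\beta\le0$, then $x$ stays equal to $\xi$.

**Step 7.** We assemble the solution.

Add resting time so that all these forcings have the same duration $T$. Take $b_j,\xi_j,p_k$ from Lemma 2.6 with $\eta=1/10$. On $[jT,(j+1)T]$, use the last forcing with $\beta=b_j$ if $l(j)=1$. If $l(j)\ne1$, perform $S_{v_{l(j)}}$ when $b_j>0$, and rest otherwise.

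The resulting $f$ is Lipschitz. It is limit periodic, because $b$ is limit periodic, the dependence on $\beta$ is continuous, and the remaining choices are periodic.

The solution starting at $(r_0\xi_0,1/2)$ is bounded and satisfies $x(jT)=r_0\xi_j$. Moreover, $\|x\|\le r_0$, and $x$ is constant on the $j$th interval when $b_j\le0$. Hence

$$\Big\|\frac1{p_kT}\int_0^{p_kT}x(t)\,dt-r_0\mu_k\Big\|\le2\eta r_0.$$

The ergodic means therefore have two cluster points at distance at least $r_0/10$. ∎

The same failure occurs when the only nonlinearity is a sign constraint.

**Theorem 3.2.** *Let $C=\mathbb R^3\times\mathbb R^3\times\mathbb R^3_+$ and*

$$F=\begin{pmatrix}0&I&0\\-I&0&B\\0&-B&0\end{pmatrix}.$$

*There is a Lipschitz limit periodic $f$ such that (4) has a bounded solution with divergent ergodic means.*

**Proof.** For $u=(x,p,y)$ and $f=(0,f_2,f_3)$, problem (4) reads

$$x'=-p,\qquad p'=x-By+f_2,\qquad y'+N_{\mathbb R^3_+}(y)\ni Bp+f_3.$$

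Let $e_1,e_2,e_3$ be the standard basis. For $l\in\{1,2,3\}$ and $\beta\in[-1,1]$, put $\beta^\pm=\max\{\pm\beta,0\}$ and define on $[0,\pi]$

$$f_2=\tfrac32\beta^+\sin^2t\;v_l,\qquad f_3=\sqrt3\,\sin t\,\Big((\beta^+\cos t-\beta^-)e_l-\sum_{i\ne l}e_i\Big).\tag{11}$$

This forcing is Lipschitz in $(\beta,t)$ and vanishes at both ends of the interval.

Start at $(\xi,0,0)$, where $\|\xi\|\le1$ and $s=\langle v_l,\xi\rangle$ satisfies $|s|\le|\beta|$. Put $\xi^\perp=\xi-sv_l$. If $\beta\ge0$, the solution is

$$\begin{aligned}x&=\xi^\perp\cos t+s\big(1-\tfrac12\sin^2t\big)v_l,\\ p&=\xi^\perp\sin t+s\sin t\cos t\;v_l,\\ y&=\tfrac{\sqrt3}2(s+\beta)\sin^2t\;e_l.\end{aligned}$$

Indeed, $y\ge0$, and the equations for $x$, $p$ and $y_l$ hold with zero normal term. For $i\ne l$, the bound $\|p\|\le\sin t$ gives $(Bp+f_3)_i\le0$, as required. The final state is $(-S_{v_l}\xi,0,0)$.

If $\beta<0$, the solution is $(\xi\cos t,\xi\sin t,0)$, because every component of $Bp+f_3$ is nonpositive. The final state is $(-\xi,0,0)$.

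Take $b_j,\xi_j,p_k$ from Lemma 2.6. On $[2\pi j,2\pi(j+1)]$, use (11) twice with $l=l(j)$, first with $\beta=1$ and then with $\beta=-b_j$. This defines a Lipschitz limit periodic $f$. The solution starting at $(\xi_0,0,0)$ is bounded, and $u(2\pi j)=(\xi_j,0,0)$.

The integral of $y$ over the $j$th interval is

$$\frac{\sqrt3\pi}4\big(1+b_j^-+\kappa_j\langle v_{l(j)},\xi_j\rangle\big)e_{l(j)},$$

where $\kappa_j=2$ if $b_j\le0$ and $\kappa_j=1$ otherwise. The sequence $(1+b_j^-)e_{l(j)}$ is almost periodic, so its means converge. Over a round of three indices with $b_j\le0$, the vector $\xi_j$ is constant and the remaining terms sum to $\frac\pi2B\xi_j$. The other rounds form a fraction at most $3\eta$. Thus

$$\frac1{2\pi p_k}\int_0^{2\pi p_k}y(t)\,dt=a_k+\frac1{12}B\mu_k+O(\eta),$$

where $a_k$ converges and the implied constant is absolute. Since $B$ is invertible, these means diverge when $\eta$ is small enough. ∎

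Without constraints, analyticity rules out this behaviour in every dimension.

**Theorem 3.3.** *Let $H$ be any real Hilbert space, and let $A:H\to H$ be continuous and monotone. Assume that $s\mapsto\langle A(x+sy),z\rangle$ is real analytic on $\mathbb R$ for all $x,y,z\in H$. If $f$ is almost periodic, then every solution of (3) with relatively compact range is asymptotically almost periodic.*

**Proof.** In the notation of Lemma 2.4, put $c(t)=c(h_0\cdot t)$ and $w(t)=U(t,h_0)\bar x-c(t)$. The function $w$ has constant norm and relatively compact range. We may assume $w\ne0$.

For $0\le s\le1$, the function $c+sw$ is a $C^1$ solution. Therefore

$$A\big(c(t)+sw(t)\big)=f(t)-c'(t)-sw'(t).$$

By analyticity, this holds for all real $s$. So $(c,\,w/\|w\|,\,f-c',\,-w'/\|w\|)$ is, at each time, a flat disc of every radius. Letting $r\to\infty$ in (6) shows that $\langle w(t+\tau),w(t+\tau')\rangle$ is independent of $t$. Hence

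$$\sup_{t\ge0}\|w(t+\tau)-w(t+\tau')\|=\|w(\tau)-w(\tau')\|.$$

The forward translates of $w$ are thus relatively compact. Since $u-c-w\to0$, the conclusion follows. ∎

## 4 Deduced theorems

We now apply these results to the variational inequality (4) and the cyclic system (2).

**Corollary 4.1.** *Let $N\le3$, and let $C\subset\mathbb R^N$ be nonempty, closed, convex and semialgebraic. Let $F:C\to\mathbb R^N$ be monotone, and either continuous and semialgebraic or real analytic near $C$. If $f$ is almost periodic, then every bounded solution of (4) is asymptotically almost periodic.*

**Proof.** The operator $F+N_C$ is maximal monotone [18]. Over each ball, its graph is definable in the o-minimal structure generated by restricted analytic functions [11]. Apply Theorem 3.1(i). ∎

Recall that $A_l$ is *$\beta_l$-inverse-strongly monotone* if $\langle A_lx-A_ly,x-y\rangle\ge\beta_l\|A_lx-A_ly\|^2$ for all $x,y\in C$.

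**Corollary 4.2.** *Let $H=\mathbb R^N$, let each $A_l$ be $\beta_l$-inverse-strongly monotone, and let $0<\lambda_l<2\beta_l$. If $f$ is almost periodic, then every bounded orbit of (2) is asymptotically almost periodic.*

**Proof.** We have

$$\|(I-\lambda_lA_l)x-(I-\lambda_lA_l)y\|^2\le\|x-y\|^2-\lambda_l(2\beta_l-\lambda_l)\|A_lx-A_ly\|^2.$$

Since $P_C$ is firmly nonexpansive, each step is nonexpansive, and a step that preserves $\|x-y\|$ also preserves $x-y$. Hence $V$ in (5) is constant. ∎

At the endpoint $\lambda_l=2\beta_l$, the steps are still nonexpansive, but the answer depends on the operators. Take $C=\mathbb R^N$ and

$$A_lx=(\langle v_l,x\rangle-\gamma_l)^+v_l,\qquad\|v_l\|=1,\quad\gamma_l\in\mathbb R,\quad\lambda_l=2.\tag{12}$$

Here $\beta_l=1$, and (2) is a forced cyclic version of the reflection method of Motzkin and Schoenberg [19]. Join two normals when they are not orthogonal, and call the connected components *classes*. The reflections of a class act irreducibly on its span.

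**Corollary 4.3.** *For the data (12), the following are equivalent.*

*(i) For every almost periodic $f$, every bounded orbit of (2) is asymptotically almost periodic.*

*(ii) For every limit periodic $f$, every bounded orbit of (2) has convergent ergodic means.*

*(iii) Each class either spans a space of dimension at most two or generates a finite reflection group.*

**Proof.** Clearly (i) implies (ii). Write $T_l=I-2A_l$.

Suppose that (iii) fails. By Lemma 2.3, Lemma 2.6 applies with $v_m$ in a class that violates (iii). Put

$$c_j=(\gamma_{l(j)}+b_j)v_{l(j)},\qquad f_j=c_{j+1}-T_{l(j)}c_j.$$

Both sequences are limit periodic. Assertions 1 and 2 of Lemma 2.6 give $T_{l(j)}(c_j+\xi_j)=T_{l(j)}c_j+\xi_{j+1}$. Thus $c_j+\xi_j$ is a bounded orbit with divergent means, and (ii) fails.

Now assume (iii). The iteration splits over the mutually orthogonal spans of the classes and their common orthogonal complement. Allowing some $T_l$ to be the identity, we may assume that $N\le2$ or that the reflection group is finite.

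Apply Lemma 2.4, and let $\Phi_h$ be the linear part of $U(1,h)$ on $E_h$, extended by zero on $E_h^\perp$. It is continuous in $h$, because

$$r\Phi_hy=U(1,h)\big(c(h)+ry\big)-c(h\cdot1)\qquad\text{for }y\in E_h,\ \|y\|\le1.$$

A map $T_l$ from (12) strictly decreases the distance between points strictly on opposite sides of its hyperplane. So $D_h$ lies on one closed side, and $\Phi_h$ agrees on $E_h$ with $I$ or with $S_{v_l}$.

If the group is finite, or if $\nu\in\{0,N\}$, the almost periodic sequences $E_{h_0\cdot j}$ and $\Phi_{h_0\cdot j}$ take finitely many values. They therefore have a common period $p$. It follows that $V(j+p)=V(j)O$ for a fixed orthogonal matrix $O$, so $V$ is almost periodic.

The remaining case is $N=2$, $\nu=1$. Fix $0<\varepsilon<1/2$. If $h,h'$ are sufficiently close, then $\|\Phi_h-\Phi_{h'}\|<\varepsilon$, and unit vectors $y\in E_h$, $y'\in E_{h'}$ satisfy

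$$\|y-y'\|<\varepsilon\qquad\text{or}\qquad\|y+y'\|<\varepsilon.$$

Translation is isometric on $\Omega$, so the same alternatives apply at every later time. The first alternative implies $\|\Phi_hy-\Phi_{h'}y'\|<2\varepsilon$, which excludes the second at the next step. It therefore persists forever. Hence the forward translates of $V$ are relatively compact, and (i) follows. ∎
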